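# Wide Soft-Deep Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many linear regions the hard-min free energy of a soft-deep Boltzmann machine (sDBM) can have as its depth grows. Kiwaki showed that $L$ hidden layers of width $M$ can produce $2^{ML}$ regions, one for each hidden configuration, provided that $M$ does not exceed the number $n$ of visible units. We remove this hypothesis. For every $M>n\ge1$ and every $L$, we construct an sDBM with at least $2^{nL}\binom{L}{\lfloor L/2\rfloor}^{M-n}$ regions. We prove that this is optimal up to a factor that depends only on $M$. For every fixed width, the maximum is therefore $\Theta(2^{ML}L^{-\max(0,M-n)/2})$, so each missing visible unit costs only a factor of order $\sqrt L$. For one visible unit and width two, the maximum is exactly $\binom{2L+1}{L}$.

## 1 Introduction

A network with $N$ binary hidden units has $2^N$ hidden configurations. Its distributed representation is efficient when many of them are the best explanation of some input. For piecewise linear models this can be measured by counting linear regions, as has been done for rectifier networks [2, 3, 4] and for restricted Boltzmann machines (RBMs) [5].

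Kiwaki [1] applied this measure to the free energy of layered Boltzmann machines (BMs). A deep BM (DBM) of width $M$ has at most $2^M$ regions at any depth. An sDBM, in which every two layers are connected, can have $2^{ML}$ regions with $L$ hidden layers. The latter result is the main theorem of [1]. It requires $M\le n$, because its proof gives each column of hidden units a visible unit of its own. For $M>n$ the same construction yields only $2^{nL}$ regions. Depth separations for BMs have since been obtained in terms of efficient simulation [6], but we know of no work that settles the region count for $M>n$.

This leaves a natural question: is the growth rate in the depth governed by the width or by the input dimension? We show that the width governs it, and that the input dimension contributes only a power of $L$.

We make three contributions. First, we show how to add a column of hidden units to any sDBM, without adding a visible unit, so that the number of regions is multiplied by at least $\binom{L}{\lfloor L/2\rfloor}$. Second, we prove an upper bound of matching order for arbitrary real parameters. Finally, we find the exact maximum in the smallest case not covered by [1].

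The upper bound belongs to Littlewood–Offord theory. The closest earlier result is Spink's proof [7] of Holzman's conjecture that a quadratic function on $\{0,1\}^N$ has at most $\binom{N}{\lfloor N/2\rfloor}$ strict local maxima, which extends a theorem of Kleitman [8]. That result concerns a single function and saves one square-root factor. We count the minimizers of an $n$-parameter family of functions and save $M-n$ such factors. Savings of several factors are known for systems of linear equations [9, 10], and most of our proof is a reduction to that setting.

## 2 Soft-Deep BMs

We consider an sDBM with $n\ge1$ visible units $\mathbf v$ and hidden layers $\mathbf h=(\mathbf h^{(1)},\dots,\mathbf h^{(L)})$, where $\mathbf h^{(l)}\in\{0,1\}^M$. It has $N=ML$ hidden units. With $\mathbf h^{(0)}=\mathbf v$, its energy is

$$E(\mathbf v,\mathbf h)=-\sum_{0\le l<k\le L}\mathbf h^{(k)}\cdot W^{(k,l)}\mathbf h^{(l)}-\sum_{k=0}^L\mathbf b^{(k)}\cdot\mathbf h^{(k)} .$$

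Additive constants play no role, and $h^2=h$ for a hidden unit. Hence a polynomial of degree at most two defines an sDBM whenever it has no term quadratic in $\mathbf v$ and no product of two different units of one hidden layer. A *column* is a set of $L$ hidden units, one from each layer.

## 3 Quantifying the Efficiency of Wide sDBMs

This section states the results and explains the ideas behind them. Complete proofs are in the appendix.

### 3.1 Hard-min Free Energy and Exposed Configurations

**Definition 1** ([1]). The *hard-min free energy* is $\hat F(\mathbf v)=\min_{\mathbf h}E(\mathbf v,\mathbf h)$ for $\mathbf v\in\mathbb R^n$. Its number of linear regions is called the *number of effective mixtures*. We write $R(n,M,L)$ for the maximum of this number over all parameters.

Clearly $R(n,M,L)\le2^{ML}$. Our starting point is the following result.

**Theorem 2** (Kiwaki [1, Theorem 11]). *If $M\le n$, then $R(n,M,L)=2^{ML}$.*

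We call a configuration $\mathbf h$ *exposed* if it is the unique minimizer of $E(\mathbf v,\cdot)$ for some $\mathbf v\in\mathbb R^n$. Such a $\mathbf v$ is a *witness* of $\mathbf h$. It is enough to count these configurations:

**Lemma 3.** *$R(n,M,L)$ is the maximal number of exposed configurations.*

When all the other layers are frozen, a single layer behaves like an RBM. This shows that the conclusion of Theorem 2 fails for every $M>n$:

**Proposition 4.** *$R(n,M,L)\le 2^{M(L-1)}\sum_{j=0}^n\binom Mj$.*

This bound saves only a factor independent of $L$. We next find the true size of the loss.

### 3.2 The Number of Effective Mixtures from Below

We would like a new column $\mathbf y=(y_1,\dots,y_L)$ to select one of many translated copies of the existing regions. Translating the input by a linear function of $\mathbf y$ creates products between $y_l$ and the old units of layer $l$, and an sDBM forbids these products.

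The remedy is to use only the states of $\mathbf y$ with exactly $\lfloor L/2\rfloor$ ones. On these states $y_l$ is an affine function of the rest of its column, so every forbidden connection can be rerouted through the other layers:

**Lemma 5.** *$R(n,M+1,L)\ge\binom{L}{\lfloor L/2\rfloor}R(n,M,L)$.*

### 3.3 The Number of Effective Mixtures from Above

In this construction, part of each layer can be predicted from the other layers. Some redundancy of this kind is unavoidable. The inputs to the $M$ units of a layer depend on only $n$ visible variables, so at least $M-n$ independent combinations of these inputs are free of $\mathbf v$.

We pass to spins $x=2\mathbf h-\mathbf 1\in(\{\pm1\}^M)^L$. A function *ignores* layer $l$ if it does not depend on $x^{(l)}$.

**Definition 6.** Let $1\le r\le M$. A set $S\subseteq(\{\pm1\}^M)^L$ is *$r$-predictable* if, for each layer $l$, there is a linear map $y\mapsto u_{l,y}$ from $\mathbb R^r$ to the affine functions that ignore layer $l$, with the following property. For every $y\ne0$ there is $a\in\{\pm1\}^M$ such that, for all $x\in S$,

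$$x^{(l)}=a\ \Longrightarrow\ u_{l,y}(x)>0,\qquad x^{(l)}=-a\ \Longrightarrow\ u_{l,y}(x)<0 .$$

**Lemma 7.** *If $M>n$, the exposed configurations of an sDBM form an $(M-n)$-predictable set.*

The main technical result is that predictable sets are small:

**Theorem 8.** *For every $M$ there is a constant $C_M$ such that every $r$-predictable set $S\subseteq(\{\pm1\}^M)^L$ satisfies $|S|\le C_M2^{ML}L^{-r/2}$.*

The difficulty is that each layer has its own predictors, whose coefficients may lie on unrelated scales. We show that on a large set $S$, all predictors are close to one space of polylogarithmic dimension. From this space we extract a single affine map that is bounded on a constant fraction of $S$ and has many well-conditioned groups of coefficients. A Halász-type inequality then bounds $|S|$.

### 3.4 Main Results

Combining the two directions extends Theorem 2 to every width.

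**Theorem 9.** *Let $n,M,L\ge1$ and $r=\max(0,M-n)$. Then*

$$2^{-r}\,\frac{2^{ML}}{L^{r/2}}\ \le\ 2^{(M-r)L}\binom{L}{\lfloor L/2\rfloor}^{r}\ \le\ R(n,M,L)\ \le\ C_M\,\frac{2^{ML}}{L^{r/2}},$$

*where $C_M$ depends only on $M$. Moreover, $R(n,M,L)=2^{ML}$ if and only if $M\le n$.*

In particular, a single visible unit already gives $2^{(1-o(1))N}$ effective mixtures as $L\to\infty$, uniformly in the width. For $n=1$ and $M=L=10$, the theorem gives more than $2^{81}$ effective mixtures. The construction of [1] gives $2^{10}$, which is also an upper bound for a DBM of this shape.

In the smallest wide case we can count exactly.

**Theorem 10.** *For every $L\ge1$, $R(1,2,L)=\binom{2L+1}{L}$.*

## 4 Remarks

As in [1], regions are counted in the real visible space and the weights are unrestricted. Binary inputs can witness at most $2^n$ exposed configurations, so our results concern the geometry of $\hat F$ on $\mathbb R^n$.

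Theorem 9 is sharp for fixed width and growing depth, but our constant $C_M$ is large. The lower bound does not always have the best leading constant either: for $(n,M)=(1,2)$, Theorem 10 exceeds it by a factor tending to $\sqrt2$. For fixed $n,L$ and growing $M$, Theorem 9 and Proposition 4 give

$$\binom{L}{\lfloor L/2\rfloor}^{M}\le R(n,M,L)\le(M+1)^n\,2^{(L-1)M}.$$

The exponential rates agree for $L=2$. We do not determine the rate in $M$ for $L\ge3$.

The proof of Lemma 7 uses only strict local minimality, and it also works without visible units. Thus a quadratic function on $(\{0,1\}^M)^L$ with no interactions inside layers has at most $C_M2^{ML}L^{-M/2}$ strict local minima. The function $\sum_j(\sum_l h^{(l)}_j-\lfloor L/2\rfloor)^2$ attains this order. This is a multipartite counterpart of Spink's theorem.

## 5 Conclusion

We determined the order of the maximal number of effective mixtures of an sDBM for every fixed width and input dimension. The condition $M\le n$ is necessary for all hidden configurations to be exposed. Without it, the optimal exposed fraction is of order $L^{-(M-n)/2}$, and columns with a fixed number of active units attain this order.

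## A Proof of Theorems

We number the hidden units $1,\dots,N$ and write $B_l$ for the set of indices in layer $l$.

### A.1 On Exposed Configurations

**Proof of Lemma 3.** An exposed configuration is the unique minimizer on a neighborhood of its witness. Hence distinct exposed configurations give distinct linear regions.

Conversely, $\hat F$ is a minimum of finitely many affine functions, so each of its affine pieces occupies one convex region. In the interior of each region, choose a point at which no two distinct affine functions $E(\cdot,\mathbf h)$ agree. The sets of minimizing configurations at these points are pairwise disjoint. Now add $\varepsilon\sum_i2^ih_i$ to the energy. For small $\varepsilon>0$, each chosen point has a unique minimizer, which is one of its former minimizers. The new sDBM has at least as many exposed configurations as the old one has regions. ∎

For any layer $l$, the energy in spin variables has the form

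$$E=-\sum_{i\in B_l}x_i\big(g_i(x)+\mathbf w_i\cdot\mathbf v\big)+(\text{terms that ignore layer }l),$$

where $\mathbf w_i\in\mathbb R^n$ and each $g_i$ is affine and ignores layer $l$. If $x$ is exposed with witness $\mathbf v$, then flipping any one spin raises the energy. Therefore

$$x_i\big(g_i(x)+\mathbf w_i\cdot\mathbf v\big)>0\quad\text{for all }i. \tag{1}$$

**Proof of Proposition 4.** Fix layers $2,\dots,L$. The functions $g_i$ with $i\in B_1$ become constants. By (1), the first layer of an exposed configuration is then a strict sign vector of $M$ fixed affine functions on $\mathbb R^n$. There are at most $\sum_{j\le n}\binom Mj$ such sign vectors [11]. ∎

**Proof of Lemma 7.** Fix $l$ and let $r=M-n$. The space $\{y\in\mathbb R^{B_l}:\sum_iy_i\mathbf w_i=0\}$ contains an $r$-dimensional subspace, which we identify with $\mathbb R^r$. For $y$ in this subspace put

$$u_{l,y}=\sum_{i\in B_l}y_ig_i=\sum_{i\in B_l}y_i(g_i+\mathbf w_i\cdot\mathbf v).$$

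The second expression is valid for every $\mathbf v$. Given $y\ne0$, choose $a\in\{\pm1\}^{B_l}$ with $a_iy_i\ge0$ for all $i$. Let $x$ be exposed, and take $\mathbf v$ to be its witness. By (1), $u_{l,y}(x)>0$ if $x^{(l)}=a$, and $u_{l,y}(x)<0$ if $x^{(l)}=-a$. ∎

### A.2 On the Lower Bound

**Proof of Lemma 5.** Let $E$ be an sDBM energy of width $M$ whose set $S$ of exposed configurations has size $R(n,M,L)$. Fix a witness $\mathbf v_{\mathbf h}$ for each $\mathbf h\in S$. Choose $D>0$ so that the first coordinate of every witness has absolute value less than $D/2$.

Add a unit $y_l\in\{0,1\}$ to each layer $l$, and put

$$k=\lfloor L/2\rfloor,\qquad Y=\Big\{\mathbf y:\sum_ly_l=k\Big\},\qquad t(\mathbf y)=D\sum_{l=1}^L2^{l-1}y_l .$$

For $(\mathbf h,\mathbf y)\in S\times Y$, let $\mathbf v_{\mathbf h,\mathbf y}=\mathbf v_{\mathbf h}+t(\mathbf y)\mathbf e_1$. Consider the quadratic polynomial

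$$E_1(\mathbf v,\mathbf h,\mathbf y)=E\big(\mathbf v-t(\mathbf y)\mathbf e_1,\mathbf h\big)+\lambda\big((t(\mathbf y)-v_1)^2-v_1^2\big).$$

Distinct states of the new column have values of $t$ at least $D$ apart. Hence at $\mathbf v=\mathbf v_{\mathbf h,\mathbf y}$, the second term is minimized only by the state $\mathbf y$. There are finitely many points $\mathbf v_{\mathbf h,\mathbf y}$, so we can fix $\lambda$ so large that, at each of them, every minimizer of $E_1$ has new column $\mathbf y$. The first term then equals $E(\mathbf v_{\mathbf h},\cdot)$. Thus $(\mathbf h,\mathbf y)$ is the unique minimizer of $E_1$ at $\mathbf v_{\mathbf h,\mathbf y}$.

The only monomials of $E_1$ that an sDBM forbids are the products $h_j^{(l)}y_l$. Replace each of them by

$$h_j^{(l)}\Big(k-\sum_{l'\ne l}y_{l'}\Big),$$

and then add $\mu(\sum_ly_l-k)^2$. The result $E_2$ is an sDBM energy of width $M+1$. It agrees with $E_1$ whenever the new column lies in $Y$. For large $\mu$, no state whose new column lies outside $Y$ minimizes $E_2$ at any of the points $\mathbf v_{\mathbf h,\mathbf y}$. Therefore $E_2$ exposes all of $S\times Y$, and Lemma 3 applies. ∎

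### A.3 On the Size of Predictable Sets

This subsection proves Theorem 8. Let $S$ be $r$-predictable and put $\delta=|S|/2^N$. By the choice of $C_M$, we may assume that $L$ is sufficiently large in terms of $M$ and that

$$\delta\ge L^{-r/2}\ge L^{-M/2}. \tag{2}$$

Asymptotic notation refers to $L\to\infty$, with constants that depend only on $M$. Put $\Lambda=(\ln L)^3$ and $d=N+1$. Let $Z$ be uniform on $\{\pm1\}^N$, and write $t_+=\max(t,0)$.

Let $\mathcal A$ be the space of affine functions $u(x)=u[0]+\sum_{i=1}^Nu[i]x_i$. We identify $u$ with its coefficient vector in $\mathbb R^d$, whose Euclidean norm is $\|u\|_2$. With $\bar x=(1,x)$ we have $u(x)=u\cdot\bar x$.

We use two standard facts.

- *Auerbach's lemma.* Every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.
- *Bonami's inequality* [12, Chapter 9]. If $P$ is a polynomial of degree at most $k$ and $q\ge2$, then $(\mathbb E|P(Z)|^q)^{1/q}\le(q-1)^{k/2}(\mathbb EP(Z)^2)^{1/2}$.

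We first reweight $S$ so that no affine function is dominated by a few outliers. This is the coherence-reducing reweighting of Cohen et al. [13]. We include a proof of the form we need.

**Lemma 11.** *There is a probability measure $\nu$ on $S$ such that the seminorm $\|u\|_\nu=\mathbb E_\nu|u|$ satisfies, for all $x\in S$ and $u\in\mathcal A$,*

$$\nu(x)\le\frac2{|S|},\qquad \nu(x)|u(x)|\le\frac{2d}{|S|}\|u\|_\nu. \tag{3}$$

*Proof.* Let $\gamma=2d/|S|$ and $\varepsilon>0$. Consider the weights $w\in[0,1]^S$ that satisfy

$$w(x)^2u(x)^2\le\gamma\Big(\sum_{x'\in S}w(x')^2u(x')^2+\varepsilon\|u\|_2^2\Big)\quad\text{for all }x\in S,\ u\in\mathcal A. \tag{4}$$

They form a compact set containing $0$. Choose one that maximizes $\sum_xw(x)$.

Put $H=\varepsilon I+\sum_xw(x)^2\bar x\bar x^\top$ and $\tau_x=w(x)^2\bar x^\top H^{-1}\bar x$. Condition (4) at $x$ is equivalent to $\tau_x\le\gamma$. If $w(x)<1$ and $\tau_x<\gamma$, then a small increase of $w(x)$ preserves the condition at $x$ and only relaxes the conditions at other points. By maximality, therefore, $w(x)<1$ implies $\tau_x=\gamma$. Since $\sum_x\tau_x=\operatorname{tr}(I-\varepsilon H^{-1})\le d$, at most $|S|/2$ points have $w(x)<1$. Hence $\sum_xw(x)\ge|S|/2$.

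Let $\varepsilon\to0$ along a sequence on which $w$ converges. The limit has total weight at least $|S|/2$ and satisfies (4) with $\varepsilon=0$. For $b=\max_xw(x)|u(x)|$ this gives $b^2\le\gamma b\sum_xw(x)|u(x)|$. Thus $\nu=w/\sum_xw(x)$ satisfies (3). ∎

Next we isolate the few directions in which $\nu$ is narrow. The moment estimate in the proof is the one behind the level-$k$ inequalities [12].

**Lemma 12.** *There is a linear map $\Pi:\mathcal A\to\mathcal A$ whose image $U$ has dimension at most $\Lambda$, such that for all $u\in\mathcal A$,*

$$\|u-\Pi u\|_2\le\Lambda\|u\|_\nu,\qquad\|\Pi u\|_\nu\le\Lambda\|u\|_\nu. \tag{5}$$

*Proof.* Put $q=(M+2)\ln L$. By (2), $2d/|S|\le e^q2^{-N}$. Let $\mu$ be any probability measure with $\mu(x)\le2d/|S|$ for all $x$. For $P$ of degree at most $k$, Bonami's inequality gives

$$\mathbb E_\mu|P|\le(\mathbb E_\mu|P|^q)^{1/q}\le e\,q^{k/2}\big(\mathbb EP(Z)^2\big)^{1/2}. \tag{6}$$

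Let $\Sigma=\mathbb E_\nu\bar x\bar x^\top$ and $\Delta=\Sigma-I$. The matrix $\Delta$ is symmetric with zero diagonal. Hence $P(x)=\bar x^\top\Delta\bar x$ satisfies $\mathbb E_\nu P=\|\Delta\|_F^2$ and $\mathbb EP(Z)^2=2\|\Delta\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. By (6), $\|\Delta\|_F\le\sqrt2\,eq$. So $\Sigma$ has at most $8e^2q^2\le\Lambda$ eigenvalues below $1/2$. Let $\Pi$ be the orthogonal projection onto the span of the corresponding eigenvectors.

Fix $u$ and put $z=u-\Pi u$. Then

$$\tfrac12\|z\|_2^2\le z^\top\Sigma z=z^\top\Sigma u=\mathbb E_\nu[zu]\le e\sqrt q\,\|u\|_\nu\|z\|_2 .$$

The last step is trivial if $\|u\|_\nu=0$. Otherwise it is (6) for the measure $\mu=\nu|u|/\|u\|_\nu$, which is admissible by (3). Thus $\|z\|_2\le2e\sqrt q\,\|u\|_\nu$. Applying (6) to $\nu$ gives $\|z\|_\nu\le2e^2q\|u\|_\nu$, and so $\|\Pi u\|_\nu\le(1+2e^2q)\|u\|_\nu$. Both constants are at most $\Lambda$. ∎

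Call layer $l$ *good* if, for all $p\in U$, all $z\in\mathcal A$ that ignore layer $l$, and all $a\in\{\pm1\}^M$,

$$\Big|\mathbb E_\nu\Big[\big(\mathbf 1\{x^{(l)}=a\}-2^{-M}\big)(p+z)_+\Big]\Big|\le L^{-1/5}\big(\|p\|_\nu+\|z\|_2\big). \tag{7}$$

The concentration step in the next proof follows Chatterjee's method of exchangeable pairs [14].

**Lemma 13.** *At least $L/2$ layers are good.*

*Proof.* Suppose that the set $\mathcal B$ of layers that are not good has more than $L/2$ elements. For each $l\in\mathcal B$ choose $p_l,z_l,a_l$ that violate (7). The right side of (7) is then nonzero, since otherwise both sides would vanish. We may therefore scale so that $\|p_l\|_\nu+\|z_l\|_2=1$. With suitable signs in $\varphi_l=\pm(\mathbf 1\{x^{(l)}=a_l\}-2^{-M})$, we obtain

$$\mathbb E_\nu T>\tfrac12L^{4/5},\qquad\text{where }T=\sum_{l\in\mathcal B}\varphi_l\,(p_l+z_l)_+. \tag{8}$$

*Step 1: a family with few parameters.* Apply Auerbach's lemma to $U$ modulo the functions that vanish on the support of $\nu$. This gives $e_1,\dots,e_m\in U$ with $m\le\Lambda$ and $\|e_j\|_\nu=1$, such that

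$$p_l=\sum_j\theta_{lj}e_j\ \text{ on the support of }\nu,\qquad|\theta_{lj}|\le1.$$

Let $\tilde z_l$ be $z_l$ clipped to $[-\Lambda,\Lambda]$. For $\omega=(\omega_0,\dots,\omega_m)$ with $\|\omega\|_1\le1$, define on the whole cube

$$\Phi_{l,\omega}(x)=\Big(\omega_0\tilde z_l(x)+\sum_{j=1}^m\theta_{lj}\omega_j\Big)_+,\qquad f_\omega=\sum_{l\in\mathcal B}\varphi_l\Phi_{l,\omega}.$$

Each $\Phi_{l,\omega}$ ignores layer $l$ and takes values in $[0,\Lambda]$. Also $|f_\omega(x)-f_{\omega'}(x)|\le L\Lambda\|\omega-\omega'\|_1$.

*Step 2: concentration for fixed $\omega$.* We drop $\omega$ from the notation. Changing layer $k$ changes $f$ by at most

$$c_k=\Lambda+2\sum_{l\in\mathcal B}\sum_{i\in B_k}|z_l[i]|,\qquad\text{and}\qquad\sum_kc_k\le L\Lambda+2L\sqrt N\le3L\sqrt N .$$

Let $Z_l'$ be $Z$ with layer $l$ resampled independently. The variable $\varphi_l(Z)$ has mean zero and is independent of $Z_l'$, while $\Phi_l(Z)=\Phi_l(Z_l')$. Hence, for $\lambda\ge0$, the function $\psi(\lambda)=\mathbb Ee^{\lambda f(Z)}$ satisfies

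$$\psi'(\lambda)=\sum_{l\in\mathcal B}\mathbb E\Big[\varphi_l(Z)\Phi_l(Z)\big(e^{\lambda f(Z)}-e^{\lambda f(Z_l')}\big)\Big]\le\lambda\Lambda\sum_lc_l\,\psi(\lambda).$$

Here we used $|e^s-e^t|\le|s-t|(e^s+e^t)/2$. Thus $\psi(\lambda)\le e^{\lambda^2\sigma^2/2}$ with $\sigma^2=3\Lambda L\sqrt N$. Markov's inequality gives

$$\Pr\big(f(Z)\ge L^{0.77}\big)\le\exp\big(-L^{1.54}/(2\sigma^2)\big)\le\exp(-L^{0.03}).$$

*Step 3: all $\omega$ at once.* Take a $1/L$-net of the unit $\ell_1$-ball with at most $(3L)^{m+1}$ points. Let $\Omega$ be the set of $x$ for which $f_\omega(x)\ge L^{0.77}$ at some net point $\omega$, or $|z_l(x)|>\Lambda$ for some $l\in\mathcal B$. By Step 2 and Hoeffding's inequality,

$$2^{-N}|\Omega|\le(3L)^{\Lambda+1}\exp(-L^{0.03})+2L\exp\big(-(\Lambda-1)^2/2\big).$$

This tends to zero faster than any power of $L$. Since $\|p_l+z_l\|_\nu\le\sqrt d$, (2) and (3) give

$$\sum_{x\in\Omega\cap S}\nu(x)|T(x)|\le2Ld^{3/2}\,\frac{|\Omega|}{|S|}=o(1).$$

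Now let $x\notin\Omega$ lie in the support of $\nu$. Put $\kappa(x)=1+\sum_j|e_j(x)|$ and $\omega(x)=(1,e_1(x),\dots,e_m(x))/\kappa(x)$. By positive homogeneity and the choice of the net,

$$T(x)=\kappa(x)f_{\omega(x)}(x)\le\kappa(x)(L^{0.77}+\Lambda).$$

As $\mathbb E_\nu\kappa\le1+\Lambda$, we conclude that $\mathbb E_\nu T=O(\Lambda L^{0.77})$. This contradicts (8). ∎

We now use predictability. Define linear functionals $\alpha_1,\dots,\alpha_N$ on $\mathcal A$ and a constant $c$ by

$$\alpha_i(u)=(\Pi u)[i],\qquad c=\frac1{M2^{M+3}} .$$

The $\alpha_i$ span a space of dimension at most $\Lambda$.

**Lemma 14.** *There is a norm $\|\cdot\|\ge\|\cdot\|_\nu$ on $\mathcal A$, with dual norm $\|\cdot\|_*$, such that every good layer $l$ has a set $I_l\subseteq B_l$ of $r$ indices satisfying*

$$\Big\|\sum_{i\in I_l}t_i\alpha_i\Big\|_*\ge c\max_{i\in I_l}|t_i|\quad\text{for all }t\in\mathbb R^{I_l}. \tag{9}$$

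*Proof.* Let $l$ be good. Taking $p=0$ and $z=1$ in (7) shows that every state of layer $l$ has positive probability under $\nu$. By Definition 6, $\|u_{l,y}\|_\nu>0$ for $y\ne0$. So $V_l=\{u_{l,y}:y\in\mathbb R^r\}$ has dimension $r$, and $\|\cdot\|_\nu$ is a norm on it. Define $\|u\|=\|u\|_\nu+\varepsilon\|u\|_2$, where $\varepsilon>0$ is so small that $\|u\|\le2\|u\|_\nu$ on $V_l$ for every good $l$.

Let $u\in V_l$ be nonzero, and let $a$ be its state from Definition 6. Put

$$p=\Pi u,\qquad z=u-p+\sum_{i\in B_l}p[i]x_i,\qquad\beta=\sum_{i\in B_l}|\alpha_i(u)|.$$

Since $u$ ignores layer $l$, the function $z$ is $u-p$ with its layer-$l$ coefficients deleted. Thus $z$ ignores layer $l$, and (5) gives $\|p\|_\nu+\|z\|_2\le2\Lambda\|u\|_\nu$. Moreover, $|p+z-u|\le\beta$ on the whole cube.

At the points of $S$ with $x^{(l)}=-a$ we have $u<0$, and hence $(p+z)_+\le\beta$. So (7) for the state $-a$ gives

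$$2^{-M}\,\mathbb E_\nu(p+z)_+\le\beta+2\Lambda L^{-1/5}\|u\|_\nu .$$

Using the state $a$, we get the same bound for $(-p-z)_+$. Therefore

$$\|u\|_\nu\le\beta+\|p+z\|_\nu\le\beta+2^{M+1}\big(\beta+2\Lambda L^{-1/5}\|u\|_\nu\big).$$

For large $L$ this yields $\|u\|_\nu\le2^{M+2}\beta$. Consequently,

$$\max_{i\in B_l}|\alpha_i(u)|\ge c\|u\|\quad\text{for all }u\in V_l. \tag{10}$$

In a basis of $V_l$, the functionals $\alpha_i$ with $i\in B_l$ form an $M\times r$ matrix, which has rank $r$ by (10). Let $I_l$ index $r$ rows whose determinant has maximal absolute value. By Cramer's rule, every row is a combination of these rows with coefficients in $[-1,1]$.

For $i\in I_l$, take the $u\in V_l$ with $\alpha_i(u)=1$ and $\alpha_{i'}(u)=0$ for all other $i'\in I_l$. Then $|\alpha_{i'}(u)|\le1$ for all $i'\in B_l$, so $\|u\|\le1/c$ by (10). Evaluating the functional in (9) at this $u$ shows that its norm is at least $c|t_i|$. ∎

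The last ingredient is a Halász-type inequality, proved by the Fourier and Hölder argument used in [10]. Call a tuple of vectors in a normed space *$\eta$-independent* if each vector has distance at least $\eta$ from the linear span of its predecessors. For the first vector, this span is $\{0\}$.

**Lemma 15.** *Let $G=(G_1,\dots,G_k)\in\mathcal A^k$ satisfy $\sum_j\|G_j\|_\nu\le1$, and put $G[i]=(G_j[i])_j\in\mathbb R^k$. Suppose that there are $K\ge1$ disjoint $s$-tuples of indices in $\{1,\dots,N\}$ whose vectors $G[i]$ are $\eta$-independent in the Euclidean norm, where $0<\eta\le1$. Then*

$$\delta\le30\Big(\frac6{\eta\sqrt K}\Big)^s .$$

*Proof.* By Markov's inequality, $\|G(x)\|_2\le2$ with $\nu$-probability at least $1/2$. By (3), this event contains at least $|S|/4$ points.

Let $\xi$ be a standard Gaussian vector in $\mathbb R^k$, and let $J_1,\dots,J_K$ be the tuples. The Gaussian characteristic function and Hölder's inequality give

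$$\frac{\delta}{4e^2}\le\mathbb Ee^{-\|G(Z)\|_2^2/2}\le\mathbb E\prod_{i=1}^N|\cos(\xi\cdot G[i])|\le\prod_{b=1}^K\Big(\mathbb E\prod_{i\in J_b}|\cos(\xi\cdot G[i])|^K\Big)^{1/K}.$$

Conditionally on the preceding variables of its tuple, $\xi\cdot G[i]$ is Gaussian with standard deviation at least $\eta$. By unimodality, its density modulo $\pi$ is at most $1/\pi+2/(\eta\sqrt{2\pi})\le2/\eta$. Since $\cos t\le e^{-t^2/2}$ on $[-\pi/2,\pi/2]$, the conditional expectation of $|\cos(\xi\cdot G[i])|^K$ is at most $(2/\eta)\sqrt{2\pi/K}\le6/(\eta\sqrt K)$. Apply this $s$ times in each tuple, and note that $4e^2<30$. ∎

**Proof of Theorem 8.** All distances in the dual space $\mathcal A^*$ refer to $\|\cdot\|_*$.

For every $k$-dimensional subspace $F\subseteq\mathcal A^*$, there are $u_1,\dots,u_k\in\mathcal A$ with $\|u_j\|\le1$ such that

$$\|\alpha\|_*\le\sum_{j=1}^k|\alpha(u_j)|+(k+1)\operatorname{dist}(\alpha,F)\quad\text{for all }\alpha\in\mathcal A^*. \tag{11}$$

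To see this, take an Auerbach basis of $F$. By the Hahn–Banach theorem, its coordinate functionals extend to norm-one elements $u_j$ of $\mathcal A^{**}=\mathcal A$. For $\alpha\in F$, (11) is the triangle inequality. The general case follows by comparing $\alpha$ with a nearest point of $F$.

Put $\eta=c/(4r^2)$. For good $l$, let $F_l=\operatorname{span}\{\alpha_i:i\in I_l\}$, which has dimension $r$. Call an ordered pair $(l,l')$ of distinct good layers *transverse* if $\operatorname{dist}(\alpha_i,F_l)>\eta$ for some $i\in I_{l'}$. Choose a maximal family of transverse pairs in which no layer occurs twice.

*Case 1: the family has at least $L/8$ pairs.* By (9), each pair supplies an $\eta$-independent $(r+1)$-tuple of functionals: those indexed by $I_l$, followed by one indexed in $I_{l'}$. The index sets of these tuples are disjoint.

Apply (11) to the span $F$ of all the $\alpha_i$, which has dimension $k\le\Lambda$. Put

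$$G=\Lambda^{-2}(\Pi u_1,\dots,\Pi u_k).$$

By (5), $\sum_j\|G_j\|_\nu\le1$. The linear map $\alpha\mapsto\Lambda^{-2}(\alpha(u_j))_j$ sends $\alpha_i$ to $G[i]$. By (11), it sends each $\alpha\in F$ to a vector of Euclidean norm at least $\Lambda^{-3}\|\alpha\|_*$. The images of our tuples are therefore $\eta\Lambda^{-3}$-independent. Lemma 15 gives

$$\delta=O\big(\Lambda^{3(r+1)}L^{-(r+1)/2}\big)=o(L^{-r/2}).$$

*Case 2: the family has fewer than $L/8$ pairs.* By Lemma 13, more than $L/4$ good layers are unpaired. Fix one of them, $l_0$. By maximality, $\operatorname{dist}(\alpha_i,F_{l_0})\le\eta$ for every unpaired good layer $l$ and every $i\in I_l$.

Apply (11) to $F_{l_0}$ to obtain $u_1,\dots,u_r$. Define vectors in $\mathbb R^r$ by $b_i=(u_j[i])_j$ and $b_i'=(\alpha_i(u_j))_j$. By (5),

$$\sum_{i=1}^N\|b_i-b_i'\|_2^2\le r\Lambda^2 .$$

Discard the layers that contain an index $i$ with $\|b_i-b_i'\|_2>\eta$. There are at most $r\Lambda^2/\eta^2$ of them, so at least $L/8$ unpaired good layers remain.

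Let $l$ be a remaining layer, and let $t\in\mathbb R^{I_l}$ have $\max_i|t_i|=1$. The functional $\sum_it_i\alpha_i$ is within distance $r\eta$ of $F_{l_0}$. Hence (9) and (11) give

$$4r^2\eta=c\le\sqrt r\,\Big\|\sum_it_ib_i'\Big\|_2+(r+1)r\eta\le\sqrt r\,\Big\|\sum_it_ib_i\Big\|_2+3r^2\eta .$$

So $\|\sum_it_ib_i\|_2\ge\eta$, and the tuple $(b_i)_{i\in I_l}$ is $\eta$-independent. Now apply Lemma 15 to $G=(u_1,\dots,u_r)/r$, with $s=r$, $K\ge L/8$, and independence parameter $\eta/r$. It gives $\delta=O(L^{-r/2})$.

In both cases $\delta\le C_ML^{-r/2}$. ∎

### A.4 On the Main Results

**Proof of Theorem 9.** For $r=0$ the claims follow from Theorem 2, taking $C_M\ge1$. Let $r\ge1$. The first inequality is the standard estimate $\binom L{\lfloor L/2\rfloor}\ge2^L/(2\sqrt L)$. For the second, start from $R(n,n,L)=2^{nL}$ and apply Lemma 5 $r$ times. The third follows from Lemma 3, Lemma 7 and Theorem 8. Finally, Proposition 4 gives $R(n,M,L)<2^{ML}$ whenever $M>n$. ∎

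For the exact count we use Kleitman's decomposition argument [8]. When the $g_i$ below are the discrete derivatives of one quadratic function, the statement is Spink's theorem [7]. We need it without that restriction, so we give the proof.

**Lemma 16.** *Let $g_1,\dots,g_k$ be affine functions on $\{0,1\}^k$, where $g_i$ does not depend on $s_i$. At most $\binom k{\lfloor k/2\rfloor}$ points $s$ satisfy $(2s_i-1)g_i(s)>0$ for all $i$.*

*Proof.* Call a set *sparse* if any two of its points can be named $s,s'$ so that, for some $i$, we have $s_i=1$, $s_i'=0$ and $g_i(s)\le g_i(s')$. A sparse set contains at most one of the points being counted. A translate of a sparse set that lies in the cube is again sparse.

We partition $\{0,1\}^j\times\{0\}^{k-j}$ into sparse sets by induction on $j$, starting from a single point. Given a class $Q$ at stage $j$, let $s^*$ minimize $g_{j+1}$ on $Q$. Replace $Q$ by

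$$Q\cup\{s^*+\mathbf e_{j+1}\}\qquad\text{and}\qquad(Q\setminus\{s^*\})+\mathbf e_{j+1},$$

omitting the second set if it is empty. The first set is sparse because $g_{j+1}(s^*+\mathbf e_{j+1})=g_{j+1}(s^*)\le g_{j+1}(s)$ for all $s\in Q$. The second is a translate of a sparse set.

A class of size $m$ thus produces classes of sizes $m+1$ and $m-1$. This is the recursion for the chain lengths in the symmetric chain decomposition of the cube. Hence the final partition has $\binom k{\lfloor k/2\rfloor}$ classes. ∎

**Proof of Theorem 10.** We begin with the upper bound. By Lemma 7, each layer $l$ has a state $a_l\in\{\pm1\}^2$ and an affine function $u_l$ that ignores layer $l$, with the following property. On exposed configurations, $u_l$ is positive when $x^{(l)}=a_l$ and negative when $x^{(l)}=-a_l$.

Fix the set $J$ of layers whose state is $\pm a_l$. Also fix the states of the other layers, which can be done in $2^{L-|J|}$ ways. For $l\in J$, write $x^{(l)}=(2s_l-1)a_l$ with $s_l\in\{0,1\}$. Each $u_l$ with $l\in J$ becomes an affine function of $s$ that does not depend on $s_l$. Lemma 16 gives

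$$R(1,2,L)\le\sum_{k=0}^L\binom Lk2^{L-k}\binom k{\lfloor k/2\rfloor}.$$

The number $\binom k{\lfloor k/2\rfloor}$ is the constant term of $(1+\zeta)(\zeta+\zeta^{-1})^k$. So the sum is the constant term of

$$(1+\zeta)(2+\zeta+\zeta^{-1})^L=\zeta^{-L}(1+\zeta)^{2L+1},$$

which equals $\binom{2L+1}L$.

For the lower bound, put

$$t(\mathbf h)=\sum_{l=1}^L\big(2^lh_1^{(l)}+2^{-l}h_2^{(l)}\big),\qquad\sigma(\mathbf h)=\sum_{l=1}^L\big(h_1^{(l)}-h_2^{(l)}\big),$$

and define

$$E(v,\mathbf h)=\big(t(\mathbf h)-v\big)^2-v^2+\big(\sigma(\mathbf h)-\tfrac12\big)^2 .$$

The coefficient of $h_1^{(l)}h_2^{(l)}$ is $2\cdot2^l\cdot2^{-l}-2=0$, so $E$ is an sDBM energy. The map $t$ is injective, and the last term is minimal exactly when $\sigma(\mathbf h)\in\{0,1\}$. Hence every $\mathbf h$ with $\sigma(\mathbf h)\in\{0,1\}$ is exposed, with witness $v=t(\mathbf h)$. The number of these configurations is

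$$\binom{2L}L+\binom{2L}{L+1}=\binom{2L+1}L. \qquad∎$$
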